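# Multivariate monotone and convex sieves: Lower bounds on shape preserving widths and on the second stage dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the uniform approximation of $C^r$ functions of $d$ variables that are convex, or $k$-monotone in each variable, by functions of the same shape from an *arbitrary* linear space of dimension $N$. Without the constraint, the best rate is $N^{-r/d}$. We show that no linear space keeps this rate when $d\ge4$ ($d\ge5$ for monotone functions) and $r$ exceeds a constant depending only on the order $k$ of the constraint. The loss is a power of $N$. It is never more than $k$ orders of smoothness, and it tends to $k$ orders when $d$ and $r/d$ tend to infinity. For monotone and convex functions, we also show that the rate $N^{-r/d}$ is attainable in every dimension if and only if $r\le2$. Whenever a loss occurs, a rate optimal shape preserving regression estimator needs a sieve polynomially larger than an unconstrained one.

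**MSC 2020 subject classifications:** Primary 41A46, 41A29; secondary 62G08.

**Keywords and phrases:** Convergence rates, convex approximation, $k$-monotone estimation, shape constraints, sieve estimation, widths.

## 1. Introduction

A function on a cube is called $k$-monotone if its $k$th differences in every coordinate direction are nonnegative. The cases $k=1$ and $k=2$ give the monotone and the coordinatewise convex functions. To estimate such a function, or a convex one, it is common to fix a finite dimensional linear space (a sieve) and to search among its members that have the required shape. The bias then depends on how well these members approximate. This paper asks whether the sieve can be chosen so that the constraint costs nothing in the rate of approximation.

### 1.1. Literature review and motivation

In one variable, monotone and convex $C^r$ functions can be approximated at the unconstrained rate by polynomials of the same shape; see the survey [5]. Konovalov and Leviatan [4] showed that for $k\ge4$ the constraint slows the rate for every linear space. This obstruction led Lebair and Shen [6] to a two stage $k$-monotone estimator, whose second stage uses a much finer spline space than an unconstrained estimator needs when $k\ge4$. They name multivariate regression as a topic for further study.

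In several variables, Shvedov [14] obtained a first order estimate for convex polynomial approximation. Gal and Gal [3] obtained second order estimates that preserve certain coordinatewise shapes. A device of Shisha [13] extends to any dimension and gives up $k$ orders of smoothness. Negative results are known for particular spaces. For example, convex piecewise linear finite elements may fail to converge [2], while quadratic elements converge under mild mesh conditions [16].

A negative result for one space leaves open that another space does better. The multivariate counterpart of the theorem of Konovalov and Leviatan has to cover all linear spaces at once. We know of no published result of this kind that shows a slower rate for smooth monotone or convex functions.

### 1.2. Challenges in treating arbitrary sieves

The first challenge is that a general linear space satisfies no Bernstein inequality. Its members may oscillate at arbitrarily fine scales, and may therefore repair a violation of the constraint on a thin set at no cost in the sup-norm.

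The second is that counting functions does not work. The constrained class is a subset of a Hölder ball, so its metric entropy cannot yield more than the unconstrained rate. We must show that the constraint forces an approximant to reproduce features far smaller than the permitted error. Moreover, a sign constraint controls these features only in $L_1$, where orthogonality arguments are unavailable.

### 1.3. Contributions

(1) For $d\ge4$ ($d\ge5$ if $k=1$) and $r\ge r_0(k)$, every linear space loses more than one fifth of an order of smoothness (Theorem 3.1). This covers monotone and convex functions, which lose nothing in one variable.

(2) The loss tends to $k$ as $d$ and $r/d$ tend to infinity. In this limit, no sieve improves on tensor product splines combined with Shisha's device.

(3) For $k=1,2$ and every $r>2$, there is a loss in all sufficiently high dimensions. There is none for $r\le2$ (Theorem 3.2).

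(4) In these ranges, an enlarged second stage is necessary for rate optimal estimation, whatever basis or fitting criterion is used (Theorem 4.1).

### 1.4. Organization and notation

Section 2 defines the widths. Section 3 states the lower bounds, and Section 4 applies them to regression. Conclusions are given in Section 5 and the main proofs in Sections 6 and 7.

*Notation.* Let $Q:=[-1,1]^d$. The norm of $C^r$ controls all derivatives up to order $\ell:=\lceil r\rceil-1$ and the $(r-\ell)$-Hölder seminorms of those of order $\ell$. The symbol $D^j$ denotes any derivative of order $j$. Constants implied by $\lesssim$ and $\asymp$ may depend on $k,r,d$ and on fixed exponents, but never on a scale or on the linear space.

We write $L_\lambda$ for convolution with $\lambda^nK(\lambda\,\cdot)$ on $\mathbb R^n$, where $K$ is a Schwartz function whose Fourier transform equals one on the unit ball.

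## 2. Shape constraints and shape preserving widths

### 2.1. Widths and elementary bounds

A *constraint of order $k$* is either $k$-monotonicity or, with $k=2$, convexity. Fix such a constraint. Let $\mathcal S$ be the set of functions that satisfy it on $Q$. Let $\mathcal H^r$ be the set of functions that satisfy it on $[-2,2]^d$ and have $C^r$ norm at most one there. Using the larger cube excludes boundary effects and only strengthens the lower bounds.

The shape preserving width is

$$D_N:=\inf_{\dim V\le N}\ \sup_{f\in\mathcal H^r}\ \inf_{g\in V\cap\mathcal S}\ \sup_Q|f-g|,$$

where $V$ ranges over all linear spaces of bounded Borel functions on $Q$. The number of orders of smoothness lost is

$$\theta_*(r,d):=\sup\Big\{\theta:\ \liminf_{N\to\infty}N^{(r-\theta)/d}D_N>0\Big\}.$$

**Lemma 2.1.** *(1) If $r>k$, then $N^{-r/d}\lesssim D_N\lesssim N^{-(r-k)/d}$, so that $0\le\theta_*\le k$. The upper bound is attained by tensor product splines.*

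*(2) If $k\le2$ and $r\le2$, then $D_N\lesssim N^{-r/d}$.*

*Proof.* (1) The class $\mathcal H^r$ contains a $C^r$ ball centered at a small multiple of $\sum_ix_i^k$. The lower bound is therefore the classical one for Hölder balls [12]. A high order spline quasi-interpolant with mesh $1/n$ has error $O(n^{k-r})$ in $C^k$. Adding $Cn^{k-r}\sum_ix_i^k$ restores the shape, as in [13].

(2) Multiply $f$ by a cutoff equal to one on $[-3/2,3/2]^d$ and extend it with period 4. Convolve with a tensor product Jackson kernel of degree $O(n)$ and sufficiently high order. This kernel is even and nonnegative, so the error is $O(n^{-r})$. Outside $[-1/4,1/4]^d$, its $C^2$ norm is $O(n^{-2})$. Splitting the kernel with a smooth cutoff shows that, on $Q$, the result is a member of $\mathcal S$ plus a function of $C^2$ norm $O(n^{-2})$. Now add $Cn^{-2}\sum_ix_i^k$. □

### 2.2. Constraints in a subset of the variables

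Our test functions will initially have the required shape only in some of the variables. The next lemma extends the shape to the others.

**Lemma 2.2.** *Let $u(x,p)$ be compactly supported in $p$, with $\|u\|_{C^r}\lesssim1$.*

*(1) If $r>k$ and $u$ is $k$-monotone in $x$, then $u+C\sum_ip_i^k$ is $k$-monotone for some $C\lesssim1$.*

*(2) If $r>2$ and $u$ is convex in $x$, then there are a constant $\epsilon\asymp1$ and a convex $f$, with $C^r$ norm $\lesssim1$ on fixed bounded sets, such that pointwise*

$$0\le f-\epsilon u-|p|^2/2\le|\nabla_pu|^2 .$$

*Proof.* Statement (1) is clear. For (2), choose $\epsilon\le1$ with $\epsilon\|\nabla_p^2u\|\le1/2$, and put

$$f(x,p):=\max_\xi\big[\epsilon u(x,\xi)+\xi\cdot p-|\xi|^2/2\big].$$

This is a maximum of convex functions of $(x,p)$. The maximizer solves $\xi=p+\epsilon\nabla_pu(x,\xi)$, so it is bounded in $C^{r-1}$ by the implicit function theorem. The same then holds for $\nabla f=(\epsilon\nabla_xu(x,\xi),\xi)$. Taking $\xi=p$ gives the lower bound, and a Taylor expansion around $\xi=p$ gives the upper bound. □

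## 3. Lower bounds for arbitrary linear spaces

Let $d_1:=5$, and let $d_k:=4$ for $k\ge2$. The following theorem is the main result of the paper. It is proved in Section 6.

**Theorem 3.1.** *Fix a constraint of order $k\ge1$. There are constants $r_0$ and $C$, depending only on $k$, such that the following hold for all $r\ge r_0$ and $d\ge d_k$.*

*(1) $\theta_*(r,d)>1/5$. In particular, $D_N\gtrsim N^{-(r-1/5)/d}$.*

*(2) More precisely,*

$$\theta_*(r,d)\ge k-\frac1d\Big(3k+\frac2{d-2}\Big)-\frac{Cd}r
\qquad\text{and}\qquad
\theta_*(r,d)\ge\frac k2-\frac Cd-\frac Cr. \tag{1}$$

*These bounds remain valid if the approximants are only required to be $k$-monotone in the first variable.*

Together with Lemma 2.1, the first inequality in (1) gives the following.

**Corollary 3.1.** *$\theta_*(r,d)\to k$ as $d\to\infty$ and $r/d\to\infty$.*

The constant $r_0$ produced by the proof is large, and we have not optimized it. Low smoothness is covered, at the price of a high dimension, by the next theorem. It is proved in Section 7.

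**Theorem 3.2.** *Fix a constraint of order $k\in\{1,2\}$. For every $r>2$,*

$$\liminf_{d\to\infty}\theta_*(r,d)\ge\frac{k(r-2)}{r-2+4k}>0 .$$

*Hence $D_N=O(N^{-r/d})$ holds in every dimension if and only if $r\le2$.*

## 4. Dimension of the second stage in shape constrained regression

Consider the model $y_i=f(X_i)+\varepsilon_i$, $i=1,\dots,n$. The $X_i$ form a regular grid in $Q$, the errors are independent standard normal, and $f\in\mathcal H^r$ with $r>k$. Since $\mathcal H^r$ contains a Hölder ball, the minimax sup-norm risk has the usual order [15]

$$\psi_n:=(\log n/n)^{r/(2r+d)}.$$

An unconstrained estimator can attain this rate in a space of dimension of order $N_n:=\psi_n^{-d/r}$.

**Theorem 4.1.** *(1) Let $0<\theta<\theta_*(r,d)$. Suppose that $\hat f_n$ takes values in $V_n\cap\mathcal S$, where $V_n$ is a nonrandom linear space, and that*

$$\sup_{f\in\mathcal H^r}\mathbb E\|\hat f_n-f\|_\infty=O(\psi_n).$$

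*Then $\dim V_n\gtrsim N_n^{\,r/(r-\theta)}$.*

*(2) The rate $\psi_n$ is attained by a two stage estimator with values in $V_n\cap\mathcal S$, where $V_n$ is a spline space of dimension $O(N_n^{\,r/(r-k)})$.*

*Proof.* (1) The maximal risk is at least $D_{\dim V_n}$, which is $\gtrsim(\dim V_n)^{-(r-\theta)/d}$.

(2) Let $\tilde f_n$ be a rate optimal unconstrained estimator, and let $\hat f_n$ be a nearest point to it in $V_n\cap\mathcal S$ in the sup-norm. Then

$$\|\hat f_n-f\|_\infty\le2\|\tilde f_n-f\|_\infty+\operatorname{dist}(f,V_n\cap\mathcal S),$$

and Lemma 2.1(1) applies. □

## 5. Conclusions

In one variable, the enlarged second stage of [6] is needed only for constraints of order at least four. In the ranges of Theorems 3.1 and 3.2, it is needed already for monotonicity and convexity, and no change of sieve removes the need.

We have not determined $\theta_*(r,d)$ exactly at any fixed pair $(r,d)$ for which it is positive. The lower bounds also do not cover $d\le3$, or $d=4$ with $k=1$, and they concern only the sup-norm.

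## 6. Appendix: Proof of Theorem 3.1

### 6.1. Overview of the proof

Write points of $Q$ as $(x,p)$, with $x\in\mathbb R$ and $p\in\mathbb R^{d-1}$. Near certain hyperplanes $\{t=0\}$, which contain the $x$ direction and which we call sheets, the test functions $u$ have $\partial_x^ku$ proportional to

$$\frac{(a\,t/\tau-b)^2}{a}=a\frac{t^2}{\tau^2}-2b\frac t\tau+\frac{b^2}a .$$

Here $a$ and $b$ vary slowly, but $b^2/a$ has features at a much finer scale $\sigma$.

Let $g$ be an approximant with $\partial_x^kg\ge0$. Since $\partial_x^ku$ vanishes at $t=\tau b/a$, we have $\partial_x^k(g-u)\ge0$ there. For randomly oriented sheets, a low dimensional space cannot vary quickly in $t$ (Section 6.2). The inequality therefore nearly persists at $t=0$.

On the other hand, the average of $\partial_x^k(g-u)$ along $x$ is small. So $\partial_x^kg$ is close in $L_1$, on the sheets, to the corresponding multiple of $b^2/a$ (Section 6.4). A rigidity lemma shows that this requires a large dimension (Section 6.5).

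The argument yields the following statement.

**Proposition 6.1.** *Let $d\ge4$ and $r>\max(4,2k)$. Given $q,\nu>0$, put $\gamma:=(k+2q)/(r-2)$ and $\mu:=q/(r-k)$. Assume that*

$$\gamma\le\tfrac13,\qquad \gamma<\nu\le k,\qquad q\ge k+\tfrac1{d-2}+2\gamma+\tfrac{k+1}2\nu. \tag{2}$$

*Then $\theta_*\ge k-\nu-r\Delta/d$, where*

$$\Delta:=\gamma+\big[\tfrac{d-1}2\mu+\gamma-\nu\big]_+ .$$

Note that $\mu\le\gamma$. Since $\theta_*\ge0$, we may assume that the claimed bound is positive, so that $\Delta<d$. Let $\Lambda$ be a large integer, and define

$$\sigma:=\Lambda^{-1/\gamma},\quad P:=\Lambda\sigma,\quad W:=\sigma^{1-\mu},\quad\tau:=P\sigma^q,\quad\rho:=\sigma^{1+\nu/2},$$

$$E:=\sigma^{r-k+\nu},\qquad \lambda:=\Lambda\sigma^{-1/(d-2)}/\rho .$$

Then $\rho\le\sigma\le W\le P$ and $\lambda^{-r}\le\sigma^r\le E$. The last condition in (2) says that $\tau\le\rho^k/\lambda$.

Fix a space $V$ of dimension $N\le\sigma^{-d}/\Lambda$. Convolve its members with a nonnegative smooth kernel of radius $\sigma^r$. Then multiply them by a nonnegative cutoff in $p$ that is supported in $(-0.9,0.9)^{d-1}$ and equals one on $[-1/2,1/2]^{d-1}$.

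These operations are linear and preserve $k$-monotonicity in $x\in I:=[-0.9,0.9]$. Our test functions will be supported in $p\in[-1/2,1/2]^{d-1}$, so an error $E$ remains $O(E)$. We may thus assume that $V$ consists of smooth functions on $I\times\mathbb R^{d-1}$ with a fixed compact support.

### 6.2. Choice of the sheets

Choose $m\asymp P^{1-d}$ points $p_c\in[-1/4,1/4]^{d-1}$ at mutual distance at least $10\sqrt d\,P$. Given shifts $z_c\in[0,P]^{d-1}$ and orthogonal matrices $O_c$, introduce local coordinates near $p_c$ by

$$p=p_c+z_c+O_c(s,t),\qquad s\in\mathbb R^{d-2},\ t\in\mathbb R.$$

Write $h:=(x,s)$. Let $\varphi$ be an even, smooth, compactly supported probability density on $\mathbb R$. For a function $g$, let $A_cg(h,t)$ be the convolution of $\partial_x^kg$ with $\rho^{-1}\varphi(\cdot/\rho)$ in each coordinate of $h$. There is no smoothing in $t$.

The $c$th slab is the set

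$$\{|x|\le0.8,\ s\in[0,P]^{d-2},\ |t|\le C_0\tau\},$$

where the constant $C_0$ is fixed in Section 6.3. The $c$th sheet is its section at $t=0$. The symbol $\operatorname{Av}$ denotes the average over $c$ and over $h$ in the sheet.

**Lemma 6.1.** *The $z_c$ and $O_c$ can be chosen, depending on $V$ only, so that the following holds. If $g\in V$, if $u$ is supported in $p\in[-1/2,1/2]^{d-1}$ with $\|u\|_{C^r}\lesssim1$, and if $\|g-u\|_\infty\lesssim E$, then*

$$\operatorname{Av}\int_{|t|\le C_0\tau}|\partial_tA_c(g-u)|\,dt\lesssim E. \tag{3}$$

*Proof.* Let $L=L_\lambda$ act in $p$. Write

$$g-u=e+L(g-u)-(u-Lu),\qquad e:=g-Lg .$$

The last two terms have $p$-gradients of size $O(\lambda E+\lambda^{1-r})=O(\lambda E)$. Their contribution to (3) is therefore $O(\tau\rho^{-k}\lambda E)=O(E)$.

The function $e$ lies in the fixed space $V':=(1-L)V$. It has no $p$-frequencies in $\{|\xi|<\lambda\}$, and $\|e\|_2\lesssim E+\lambda^{-r}\lesssim E$. Let $T_ce$ be $\partial_tA_ce$, regarded as an element of $L_2$ of the $c$th slab with normalized measure. It suffices to arrange that

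$$Z:=\sup_{e\in V',\,\|e\|_2\le1}\frac1m\sum_c\|T_ce\|\lesssim\rho^{-k}\lambda. \tag{4}$$

Choose all $z_c$ and $O_c$ independently and uniformly. Let $(\xi',\xi'')\in\mathbb R^{d-2}\times\mathbb R$ be uniform on the sphere of radius $R\ge\lambda$. Then $\xi'$ has density proportional to $R^{3-d}(R^2-|\xi'|^2)^{-1/2}$. Since $|\xi''|^2=R^2-|\xi'|^2$ and $d\ge4$,

$$\mathbb E\Big[|\xi''|^2\prod_i|\hat\varphi(\rho\xi'_i)|^2\Big]\lesssim R^{4-d}\rho^{2-d}\le\lambda^2(\lambda\rho)^{2-d}.$$

To compute $\sum_c\mathbb E\|T_ce\|^2$, we may use the same random matrix for every $c$. Averaging over the shifts then produces integrals over disjoint cubes of volume $P^{d-1}\asymp1/m$. Plancherel's theorem in $p$ and Young's inequality in $x$ give

$$\frac1m\sum_c\mathbb E\|T_ce\|^2\lesssim\kappa^2\|e\|_2^2,\qquad \kappa:=\rho^{-k}\lambda(\lambda\rho)^{(2-d)/2}. \tag{5}$$

Next we make this bound uniform in $e$. By symmetrization [7],

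$$\mathbb EZ\lesssim\kappa+\frac1m\,\mathbb E\sup_e\sum_c\zeta_c\|T_ce\|,$$

where the $\zeta_c$ are independent standard normal. Since $\big|\|T_ce\|-\|T_ce'\|\big|\le\|T_c(e-e')\|$, the Sudakov–Fernique inequality [7] compares this process with the linear Gaussian process whose variance is $\sum_c\|T_ce\|^2$. The last expectation is therefore at most $(\sum_c\mathbb E\|T_c\|_{HS}^2)^{1/2}$, where the Hilbert–Schmidt norms are taken on $V'$.

Summing (5) over an orthonormal basis of $V'$ gives

$$\mathbb EZ\lesssim\kappa\big(1+\sqrt{N/m}\big).$$

Finally, $N/m\lesssim\Lambda^{d-2}/\sigma=(\lambda\rho)^{d-2}$. Hence (4) holds for some realization. □

The sheets are fixed from now on.

### 6.3. Construction of the test functions

Take $B\in C_c^\infty((0,1)^{d-1})$ equal to $x^k/k!$ on $[1/4,3/4]^{d-1}$. Put $\beta:=\partial_x^kB$ and $C_0:=\|\beta\|_\infty$. Let $l$ range over the integer vectors for which $W(l+[0,1]^{d-1})$ lies in $[-1/2,1/2]\times[0,P]^{d-2}$.

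For $\xi\in[2\pi,4\pi]\times[0,2\pi]^{d-2}$, $\vartheta\in\mathbb R$ and $b_{cl}\in\{0,1\}$, define

$$a(h):=1+\Lambda^2\sin^2\Big(\frac{\xi\cdot h}{2P}+\vartheta\Big),\qquad b_c(h):=\sum_lb_{cl}\,\beta(h/W-l).$$

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-2,2]^{d-1}$ and supported in $[-3,3]^{d-1}$. Near $p_c$, put

$$w:=\sigma^{r-k}\,\chi\Big(\frac sP,\frac tP\Big)\frac{(a\,t/\tau-b_c)^2}a\ge0 .$$

These pieces have disjoint supports, and we set $w=0$ elsewhere. Let $u$ be the $k$-fold integral of $w$ in $x$, starting at $x=-2$. Then $u$ is $k$-monotone in $x$.

**Lemma 6.2.** *$\|u\|_{C^r}\lesssim1$ and $\|\nabla u\|_\infty^2=o(E)$.*

*Proof.* Expanding the square splits $u$ as $u_1+u_2+u_3$.

For the term $at^2/\tau^2$, the definition of $\gamma$ gives

$$\|D^ju_1\|_\infty\lesssim\sigma^{r-k}\Lambda^2(P/\tau)^2P^{-j}=P^{r-j}.$$

For the term $-2b_ct/\tau$, note that the $k$-fold integral of $b_c$ is $W^k\sum_lb_{cl}B(h/W-l)$. The definition of $\mu$ then gives

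$$\|D^ju_2\|_\infty\lesssim\sigma^{r-k}(P/\tau)W^{k-j}=W^{r-j}.$$

For the term $b_c^2/a$, we have $|D^j(1/a)|\lesssim\sigma^{-j}$. Express derivatives in the basis consisting of $\partial_x$, $\partial_t$ and the fields $\partial_{s_i}-(\xi_{i+1}/\xi_1)\partial_x$. These fields commute with the integration in $x$, because $b_c$ vanishes near $x=-2$.

All of them except $\partial_x$ annihilate $a$, so each of those costs a factor $W^{-1}$. The first $k$ derivatives in $x$ cost nothing, and each further one costs $\sigma^{-1}$. Thus

$$\|D^ju_3\|_\infty\lesssim\sigma^{r-k}\max(W^{-j},\sigma^{k-j}).$$

Since $(W/\sigma)^{r-k}=\sigma^{-q}\ge\sigma^{-k}$, this is $O(\sigma^{r-j})$ for $j\ge r-k$ and $O(W^{r-j})$ for $j\le r$.

Interpolating between the orders $\lceil r\rceil-1$ and $\lceil r\rceil$ bounds each $u_i$ in $C^r$. Finally, $\|\nabla u\|_\infty^2\lesssim P^{2r-2}=o(\sigma^r)$, because $\gamma\le1/3$ and $r>4$. □

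### 6.4. Traces of a shape preserving approximant

**Lemma 6.3.** *If $g\in V$ is $k$-monotone in $x$ and $\|g-u\|_\infty\lesssim E$, then*

$$\operatorname{Av}\Big[\mathbf 1_{|x|\le1/2}\,\Big|\sigma^{k-r}A_cg(h,0)-\frac{b_c^2}a(h)\Big|\Big]\lesssim\sigma^\nu .$$

*Proof.* Fix $h$, and let $t_*:=\tau b_c(h)/a(h)$, so that $|t_*|\le C_0\tau$. Both $|\nabla\log a|$ and $|\nabla b_c|$ are $O(1/\sigma)$. Hence $w(h',t_*)\lesssim\sigma^{r-k}(\rho/\sigma)^2=E$ whenever $|h'-h|\lesssim\rho$. It follows that $A_cu(h,t_*)\lesssim E$.

Since $A_cg\ge0$, we obtain

$$A_c(g-u)(h,0)\ge-CE-\int_{|t|\le C_0\tau}|\partial_tA_c(g-u)(h,t)|\,dt .$$

By Lemma 6.1, the negative part of $A_c(g-u)(\cdot,0)$ has average $O(E)$.

Let $\omega\in C_c^\infty(-0.8,0.8)$ be nonnegative and equal to one on $[-1/2,1/2]$. Integrating by parts $k$ times gives, for every $s$,

$$\int\omega(x)\,A_c(g-u)(x,s,0)\,dx=O(E).$$

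Combining the two bounds yields $\operatorname{Av}\big[\omega\,|A_c(g-u)(\cdot,0)|\big]\lesssim E$. Finally, $\varphi$ is even and $|D^2(b_c^2/a)|\lesssim\sigma^{-2}$, so $A_cu(h,0)=\sigma^{r-k}b_c^2/a+O(E)$. □

### 6.5. A rigidity lemma in $\ell_1$

Orthogonality alone does not prevent low dimensional approximation in $L_1$, as Malykhin showed for the Walsh system [9]. Independent random variables, in contrast, are rigid [10]. The next lemma treats products of independent signs with characters. Its proof uses a change of density, in the manner of [1].

**Lemma 6.4.** *Let $G$ be an abelian group of order $K$, and give $\Omega:=\{1,\dots,M\}\times G$ the uniform probability measure. Let $X$ be the complexification of an $N$-dimensional space of real functions on $\Omega$. Suppose that $\varepsilon\otimes\phi$ is within $L_1$ distance $\eta$ of $X$ for every $\varepsilon\in\{\pm1\}^M$ and every character $\phi$ of $G$. Then, with an absolute implied constant,*

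$$1\lesssim\frac N{MK}+\eta\sqrt{\log(2MK)}\,\Big(1+\frac N{M\sqrt K}\Big).$$

*Proof.* By Lewis's theorem [8], there is a real basis $x_1,\dots,x_N$ of $X$ such that $F:=(\sum_jx_j^2)^{1/2}$ satisfies $\int F=1$ and $\int x_ix_j/F=\delta_{ij}/N$. Put $v:=(x_j/F)_j$, with $v=0$ where $F=0$. Then $|v|\le1$, and every $x\in X$ satisfies

$$x=NF\,v\cdot\int xv. \tag{6}$$

The set $\Gamma:=\{F\le4\}$ has measure at least $3/4$.

Choose $\varepsilon$ and $\phi$ independently and uniformly. Let $H$ be the $N\times M$ matrix whose $j$th column is $\int_{\{j\}\times G}\mathbf 1_\Gamma Fv\bar\phi$. Parseval's identity gives

$$\mathbb E\|H\|_{HS}^2\le\frac{16}{MK},\qquad \mathbb E\Big|\int(\varepsilon\otimes\phi)v\Big|^2\le\frac1{MK}. \tag{7}$$

Let $\Pi$ be the orthogonal projection that removes the top $\lfloor M/4\rfloor$ right singular vectors of $H$. It depends only on $\phi$, and $\|H\Pi\|\le2\|H\|_{HS}/\sqrt M$.

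Test against $\psi:=\mathbf 1_\Gamma\,(\Pi\varepsilon)\otimes\bar\phi$. If $\alpha_j$ is the proportion of $\{j\}\times G$ that lies in $\Gamma$, then

$$\mathbb E\int\psi\,(\varepsilon\otimes\phi)=\mathbb E\,\frac1M\sum_j\Pi_{jj}\alpha_j\ge\frac12. \tag{8}$$

Now write $\varepsilon\otimes\phi=x+e$, with $x\in X$ and $\|e\|_1\le\eta$. By (6),

$$\int\psi\,(\varepsilon\otimes\phi)=\int\psi e+N(H\Pi\varepsilon)\cdot\int(\varepsilon\otimes\phi)v-N(H\Pi\varepsilon)\cdot\int ev .$$

By (7) and the Cauchy–Schwarz inequality, the middle term has expected modulus at most $4N/(MK)$. The other two terms are bounded by

$$\eta\|\Pi\varepsilon\|_\infty\qquad\text{and}\qquad N\eta\max_\Omega|v\cdot H\Pi\varepsilon| .$$

By the maximal inequality for Rademacher sums, their expectations are $\lesssim\eta\sqrt{\log(2M)}$ and $\lesssim N\eta\sqrt{\log(2MK)}\,\mathbb E\|H\Pi\|$, respectively. Since $\mathbb E\|H\Pi\|\le8/(M\sqrt K)$, comparison with (8) proves the lemma. □

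### 6.6. Proofs of Proposition 6.1 and Theorem 3.1

*Proof of Proposition 6.1.* Fix $0<n_*<d-\Delta$, and let $N\le\sigma^{-n_*}$. Suppose that every test function $u$ is within $E$ of a member of $V$ that is $k$-monotone in $x$. We derive a contradiction for small $\sigma$.

*Step 1: extracting waves.* By Lemma 6.3, every pattern $(b_c^2/a)_c$ is within $O(\sigma^\nu)$ of the space of traces $\{(A_cg(\cdot,0))_c:g\in V\}$. The distance is in normalized $L_1$ on the part $|x|\le1/2$ of the sheets. With $S:=\sqrt{1+\Lambda^2}$,

$$\frac1{1+\Lambda^2\sin^2y}=\frac1S\sum_{j\in\mathbb Z}\Big(\frac{S-1}{S+1}\Big)^{|j|}e^{2ijy}.$$

The coefficient with $j=\Lambda$ is of order $1/\Lambda$. Distance to a subspace is a seminorm, so we may average over $\vartheta$ against $e^{-2i\Lambda\vartheta}$. This shows that $(b_c^2e^{i\xi\cdot h/\sigma})_c$ is within $O(\Lambda\sigma^\nu)=O(\sigma^{\nu-\gamma})$ of the complexified trace space.

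*Step 2: discretization.* Put $J:=\lfloor W/(4\sigma)\rfloor$ and $G:=\{0,\dots,J-1\}^{d-1}$, with addition modulo $J$. On each sheet, average over the small cubes

$$Wl+\tfrac W3(1,\dots,1)+\sigma j+[0,\sigma/(100d)]^{d-1},\qquad j\in G.$$

These cubes are disjoint, and they fill a proportion of the sheets that is bounded below. On them $b_c^2=b_{cl}$. The average of $e^{i\xi\cdot h/\sigma}$ over such a cube equals $e^{i\xi\cdot j}$ times a factor that is independent of $j$ and has modulus at least $1/2$.

As $\xi$ runs through $(2\pi,0,\dots,0)+(2\pi/J)G$, the functions $j\mapsto e^{i\xi\cdot j}$ run through all characters of $G$. By convexity and linearity, the $b_{cl}$ may be replaced by arbitrary bounded complex numbers, at the cost of a constant factor.

*Step 3: conclusion.* Lemma 6.4 now applies, with blocks indexed by $(c,l)$ and with

$$\eta\lesssim\sigma^{\nu-\gamma},\qquad K\asymp\sigma^{-(d-1)\mu},\qquad MK\asymp\sigma^{-(d-\gamma)}.$$

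Since $\nu>\gamma$ and $n_*<d-\Delta$, the right side of its inequality tends to zero with $\sigma$. This is the desired contradiction.

Apply this conclusion to an arbitrary space enlarged by the function $\sum_ip_i^k$. Lemmas 2.2 and 6.2 convert the resulting $u$ into a bounded multiple of a member of $\mathcal H^r$. Therefore $D_N\gtrsim E$ whenever $N+1\le\sigma^{-n_*}$.

Consecutive admissible values of $\sigma$ are comparable, so $D_N\gtrsim N^{-(r-k+\nu)/n_*}$ for all large $N$. Letting $n_*\uparrow d-\Delta$ gives

$$\theta_*\ge\frac{k-\nu-r\Delta/d}{1-\Delta/d}\ge k-\nu-\frac{r\Delta}d.\qquad\square$$

*Proof of Theorem 3.1.* In this proof, constants depend on $k$ only. If $q\le k+2$ and $r$ is large, then $\gamma$ and $\mu$ are $O(1/r)$.

First take

$$q=k+\tfrac1{d-2}+C_1d/r,\qquad \nu=\gamma+d\mu/2 .$$

For large $C_1$ and $r\ge C_2d$, condition (2) holds and $\Delta=\gamma$. Moreover, $\nu=O(d/r)$ and $r\gamma=3k+\frac2{d-2}+O(d/r)$. This gives the first inequality in (1). For $r<C_2d$, that inequality follows from $\theta_*\ge0$ after enlarging $C$.

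Next take

$$q=k+\tfrac1{d-2}+C_1/r,\qquad \nu=2\gamma .$$

Then (2) holds for all large $r$, and

$$\frac{r\Delta}d\le\frac{r\gamma}d+\frac{r\mu}2=\frac k2+O\Big(\frac1d+\frac1r\Big).$$

This gives the second inequality.

The second inequality yields $\theta_*>1/5$ when both $d$ and $r$ exceed a constant. For each of the finitely many remaining $d\ge d_k$, the right side of the first inequality has a limit of at least $1/4$ as $r\to\infty$. This proves statement (1). Throughout, the approximants were only assumed to be $k$-monotone in $x$. □

## 7. Appendix: Proof of Theorem 3.2

We first construct a function of four variables whose shape preserving approximants cannot be smooth. We then show that a low dimensional space becomes smooth when it is averaged over the fibers of a random projection.

The notation of Section 6 is not retained. Fix $k\in\{1,2\}$ and an integer $m>r$. Congruences are modulo 2.

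### 7.1. A model function

**Lemma 7.1.** *There are $\eta>0$ and a function*

$$U(x;z,y)=\sum_{a+b\le2}G_{ab}(x)z^ay^b+R(x)\cos\pi z,\qquad x\in\mathbb R^2,$$

*with the following properties.*

*(1) $R$ is smooth and bounded with all its derivatives. Each $G_{ab}$ is such a function plus a polynomial of degree at most $k$.*

*(2) $U$ is monotone in $x$ if $k=1$, and convex in $x$ if $k=2$.*

*(3) For large $M$, no function $F$ that is $k$-monotone in $x$ satisfies, for all $x\in[-M,M]^2$, $i\in\{0,\dots,m\}$ and $|y|\le m$, the three inequalities*

$$\begin{gathered}|(F-U)(x;i,y)|\le\eta M^k,\qquad |(F-U)(x;i,y)-(F-U)(x;i,0)|\le\eta,\\ \Big|\sum_{i}(-1)^i\tbinom miF(x;i,0)\Big|\le\eta.\end{gathered} \tag{9}$$

*Proof. Construction.* Let $\|w\|:=\operatorname{dist}(w,8m\mathbb Z)$. For $0\le i\le m$, put

$$\gamma_i(w):=(i+1)\min\{1,\operatorname{dist}(\|w\|,[4i-4,4i+5])\}.$$

These functions have three properties.

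- (a) Near any $w$, some $\gamma_i$ with $i$ even and some $\gamma_i$ with $i$ odd vanish identically.
- (b) At the integers, $\gamma_l\in\{0,l+1\}$. Also $\gamma_i(\pm4i)=0$, and $\gamma_l(\pm4i)=l+1$ for $l\equiv i$, $l\ne i$.
- (c) They are piecewise linear with integer breakpoints, and no two of them share a breakpoint.

If $k=1$, use the coordinates $(X,w):=((m+1)(x_1+x_2),\,x_1-x_2)$, and put $h(X,\gamma):=\min\{1,(X-\gamma)_+\}$. If $k=2$, use $(X,w):=x$, and put $h(X,\gamma):=\max\{|X|,\gamma\}$.

Let $T:=20m^2$. Let $K_0(X)$ and $K_1(X)$ have the $k$th distributional derivatives $\sum_j\partial_X^kh(X-jT,0)$, summed over even and odd $j$, respectively. Normalize them so that $R^\circ:=K_0-K_1$ is periodic with mean zero. Put $\Gamma_i:=0$ if $k=1$, and let $\Gamma_i''=|\gamma_i''|$ if $k=2$. Define

$$G_i:=K_{i\bmod2}(X)+\sum_{j\equiv i}\big[h(X-jT,\gamma_i(w))-h(X-jT,0)\big]+\Gamma_i(w),$$

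$$U^\circ:=(K_0+K_1)(10y^2-1)+10\sum_iG_i\,(y+z-i)^2+R^\circ\cos\pi z .$$

Let $U$ be the convolution of $U^\circ$ in $x$ with a smooth probability density of radius $\eta$. Property (1) follows from periodicity.

*Shape.* Each $G_i$ has the required shape. For $k=1$ this holds because $|\gamma_i'|\le m+1$. For $k=2$ it holds because $\Gamma_i$ and $\gamma_i+\Gamma_i$ are convex.

Near a point with $|X-jT|\le T/2$, use (a) to choose $i\equiv j$ with $\gamma_i=0$. Up to a polynomial in $x$ of degree less than $k$, the terms containing $K_0+K_1$, $G_i$ and $R^\circ$ combine there into $h(X-jT,0)$ times

$$10[y^2+(y+z-i)^2]-1+\cos\pi(z-i)\ \ge\ (5-\pi^2/2)(z-i)^2\ \ge\ 0. \tag{10}$$

So $U^\circ$ has the shape locally, and hence globally. This proves (2).

*Tight differences.* Suppose that $F$ satisfies (9), and put $e_i:=(F-U)(\cdot;i,0)$. Call a $k$th difference in $x$ *tight for $i$* if it annihilates $U^\circ(\cdot;i,y)$ for some $|y|\le m$. For $k=1$ we allow differences between any two coordinatewise ordered points. A difference that involves only one $G_l$ is tight, with $y=l-i$. A difference that is a multiple of (10) is tight, with $y=0$.

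Mollification changes $k$th differences by $O(\eta)$. By the shape of $F$ and (9), every tight difference of $e_i$ is therefore at least $-C\eta$, where $C$ depends only on $m$.

For $k=1$, the node of index $j$ is $((j-\frac12)T,0)$, and its successor is the node of index $j+1$. For $i\equiv j$, join the two through the points $(jT+n,4i)$, $n=0,\dots,m+2$. This chain is increasing in $x$, and by (b) all its steps are tight for $i$.

For $k=2$, the nodes of index $j$ are the points $(jT,8mn)$. Their successors are the four points $((j\pm1)T,8m(n\pm1))$. Let $i\equiv j$. By (c), all vertical unit second differences at integer points are tight for $i$. By (b), so are the horizontal ones on the lines $w=8mn\pm4i$ whose centers satisfy $|X-jT|<T$. Apply approximate convexity three times: vertically from the node to these lines, horizontally to $X=(j\pm1)T$, and vertically again to the successors.

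In both cases, at a node of index $j\equiv i$,

$$e_i(\text{node})\le\text{mean of }e_i\text{ over its successors}+C\eta. \tag{11}$$

*Contradiction.* Let $\bar e_j:=2^{1-m}\sum_{i\equiv j}\binom mie_i$, which is a convex combination of the $e_i$. Since $m\ge3$, the last inequality in (9) gives $\bar e_0-\bar e_1=-2R^\circ+O(\eta)$. At a node of index $j$ we have $R^\circ=-(-1)^jT^{k-1}/2$, so $\bar e_j-\bar e_{j+1}\ge1-C\eta$ there.

Put $\psi:=\bar e_j$ at nodes of index $j$. For small $\eta$, (11) shows that the mean of $\psi$ over the successors of a node exceeds its value at that node by at least $1/2$.

For $k=1$, it follows that $\psi$ varies by at least $cM$. For $k=2$, the function $\psi-(j^2+n^2)/8$ has no interior maximum in the box $|j|,|n|\le M/T$, so $\psi$ varies by at least $cM^2$. Here $c>0$ depends only on $m$. For small $\eta$, this contradicts the first inequality in (9). □

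### 7.2. Rescaling

For small $\delta$, let

$$\beta:=\frac{r-2}{r-2+4k},\qquad W:=\delta^\beta,\qquad\sigma:=\delta W^{k/m},\qquad\tau:=\delta W^k.$$

With a fixed nonnegative cutoff $\chi$ equal to one near the origin, put

$$u(x,s,t):=\sigma^r\chi(s,t)\,U(x/W;\,s/\sigma,\,t/\tau).$$

Since $\sigma\le W$ and $\sigma^r\tau^{-2}\le W^r$, Lemma 7.1(1) gives $\|u\|_{C^r}\lesssim1$.

If $k=1$, let $f_0:=u$, $f_1:=0$ and $\epsilon:=1$. If $k=2$, let $f_0$ and $\epsilon$ be given by Lemma 2.2(2), and let $f_1:=(s^2+t^2)/2$. In both cases, for $|s|\le m\sigma$ and $|t|\le m\tau$,

$$|f_0-f_1-\epsilon u|\lesssim\sigma^{2r}W^{-2k}\tau^{-2}\le\sigma^rW^{r-2}=o(\sigma^r). \tag{12}$$

**Lemma 7.2.** *Let $g$ be $k$-monotone in $x$ on $[-0.9,0.9]^2\times[-\delta,\delta]^2$. Suppose that $|g-f_0|\le E$ and $|\partial_s^mg|,|\partial_t^mg|\le E\delta^{-m}$ there. Then, for small $\delta$,*

$$E\gtrsim\sigma^rW^{-k}=\delta^{r-\theta},\qquad\theta:=k\beta(1-r/m).$$

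*Proof.* Suppose that $E\le c\sigma^rW^{-k}$. Put $M:=0.9/W$ and

$$F(x;i,y):=\frac{(g-f_1)(Wx,\sigma i,\tau y)}{\epsilon\sigma^r}.$$

By (12), $|F-U|\lesssim cM^k+o(1)$.

Subtract from $g$ the Taylor polynomial of $f_0$ in $t$, and apply the Landau–Kolmogorov inequality on $[-\delta,\delta]$. This gives $|\partial_t(g-f_0)|\lesssim(E+\delta^r)/\delta$. The second quantity in (9) is therefore $\lesssim c+W^{k(1-r/m)}+o(1)$.

The third quantity is $\lesssim\sigma^{m-r}E\delta^{-m}\le c$. For small $c$, these three bounds contradict Lemma 7.1(3). □

### 7.3. Proof of Theorem 3.2

Write points of $Q$ as $(x,p)$, with $x\in\mathbb R^2$ and $p\in\mathbb R^{d-2}$. Put $C_1:=2m+2r+8$, and let $d>C_1$. Let $V$ have dimension $N\le\delta^{-(d-C_1)}$.

For $g\in V$, let $g^*$ be its convolution with a nonnegative smooth product kernel of radius $\delta^r$. Let $\omega\ge0$ be a smooth radial function of $p$, supported in $|p|\le1/2$ and positive near zero. For a $2\times(d-2)$ matrix $A$ with orthonormal rows, define

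$$R_Ag(x,s,t):=\int_{Ap=(s,t)}\omega(p)\,g^*(x,p).$$

The Fourier transform of $R_Ag$ in $(s,t)$, at frequency $\zeta$, is that of $\omega g^*$ in $p$ at $A^T\zeta$ (the slice theorem [11]). For uniformly random $A$ and any $H\in L_2(\mathbb R^{d-2})$, polar coordinates give

$$\mathbb E\int_{|\zeta|\ge1/\delta}|\zeta|^{2m+4}|\hat H(A^T\zeta)|^2\,d\zeta\lesssim\delta^{d-2m-8}\|H\|_2^2 .$$

Integrate this in $x$ and sum over an $L_2$-orthonormal basis of $V$. Sobolev embedding in $(s,t)$ controls all derivatives up to order $m$. The mollification in $x$ converts the $L_2$ norm in $x$ into a supremum, at the cost of a factor $\delta^{-r}$.

Hence there is an $A$ with the following property. For all $g\in V$ with $\|g\|_2\lesssim1$, the $(s,t)$-derivatives of $(1-L_{1/\delta})R_Ag$ up to order $m$ are

$$\lesssim\delta^{-r}N^{1/2}\delta^{(d-2m-8)/2}\le1 .$$

Suppose that $g\in V$ is $k$-monotone in $x$ and is within $E$ of $f(x,p):=f_0(x,Ap)$, where $\delta^r\le E\le1$. Then $R_Ag=f_0\,R_A1+O(E)$. So the derivatives of $L_{1/\delta}R_Ag$ up to order $m$ are $O(\delta^{r-m}+E\delta^{-m})=O(E\delta^{-m})$.

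The function $R_A1$ is a fixed smooth function that is positive near $(s,t)=0$. The quotient $R_Ag/R_A1$ is $k$-monotone in $x$, and it satisfies the hypotheses of Lemma 7.2 with $O(E)$ in place of $E$. Consequently $E\gtrsim\delta^{r-\theta}$.

If $k=2$, then $f$ is convex. If $k=1$, add $C\sum_ip_i$ to $f$ and adjoin this function to $V$. After normalization we obtain $D_N\gtrsim N^{-(r-\theta)/(d-C_1)}$, and therefore

$$\theta_*(r,d)\ge r-\frac{d(r-\theta)}{d-C_1}.$$

Letting $d\to\infty$ and then $m\to\infty$ proves the first assertion. The second follows from the first and Lemma 2.1(2). □

## References

[1] Bourgain, J., Lindenstrauss, J. and Milman, V. (1989) Approximation of zonoids by zonotopes. *Acta Math.*, **162**, 73–141.

[2] Choné, P. and Le Meur, H. (2001) Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. *Numer. Funct. Anal. Optim.*, **22**, 529–547.

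[3] Gal, C.S. and Gal, S.G. (2004) Shape-preserving multivariate polynomial approximation in $C[-1,1]^m$. *Int. J. Math. Math. Sci.*, **2004**(7), 325–333.

[4] Konovalov, V.N. and Leviatan, D. (2003) Shape preserving widths of Sobolev-type classes of $s$-monotone functions on a finite interval. *Israel J. Math.*, **133**, 239–268.

[5] Kopotun, K.A., Leviatan, D., Prymak, A. and Shevchuk, I.A. (2011) Uniform and pointwise shape preserving approximation by algebraic polynomials. *Surv. Approx. Theory*, **6**, 24–74.

[6] Lebair, T.M. and Shen, J. (2018) A two stage $k$-monotone B-spline regression estimator: Uniform Lipschitz property and optimal convergence rate. *Electron. J. Stat.*, **12**, 1388–1428.

[7] Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*. Springer.

[8] Lewis, D.R. (1978) Finite dimensional subspaces of $L_p$. *Studia Math.*, **63**, 207–212.

[9] Malykhin, Yu. (2022) Matrix and tensor rigidity and $L_p$-approximation. *J. Complexity*, **72**.

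[10] Malykhin, Yu. (2024) Widths and rigidity. *Sb. Math.*, **215**.

[11] Natterer, F. (1986) *The Mathematics of Computerized Tomography*. Wiley.

[12] Pinkus, A. (1985) *$n$-Widths in Approximation Theory*. Springer.

[13] Shisha, O. (1965) Monotone approximation. *Pacific J. Math.*, **15**, 667–671.

[14] Shvedov, A.S. (1982) Coconvex approximation of functions of several variables by polynomials. *Math. USSR-Sb.*, **43**, 515–526.

[15] Stone, C.J. (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

[16] Wachsmuth, G. (2017) Conforming approximation of convex functions with the finite element method. *Numer. Math.*, **137**, 741–772.
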